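\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Hn}{\mathbb{H}_0}
\newcommand{\dto}{\overset{\mathcal{D}}{\to}}
\newcommand{\pto}{\overset{\mathcal{P}}{\to}}

\title{\bf A Short Proof of the Limit Theorem for the\\
Local Covariance Measure of It\^o Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

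\begin{document}
\maketitle

\begin{abstract}
Conditional local independence expresses that one process has no direct influence on the evolution of another. Liu, Sun and Wang test it in It\^o processes by estimating the Local Covariance Measure. Their main theorem gives the estimator a Gaussian limit under the null hypothesis and a uniform $\sqrt N$-rate in general. In this paper, we give a short proof. We split the estimator into a martingale and a time integral. The first is a time-changed Brownian motion, and the supremum of the second is bounded through the variance of its integrand at fixed times. No equicontinuity or tightness argument is needed, and no moment bounds are imposed on the fitted processes beyond consistency. One further estimate covers a range of moment exponents that the original statement allows but its proof does not reach. We also show that, for residuals sampled on a grid, the rate under the alternative requires an additional condition, which we identify exactly.
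\end{abstract}

\tableofcontents

\section{Introduction}

Direct influence between the components of a dynamical system is commonly described by \emph{conditional local independence} \cite{schweder,didelez}. For an It\^o process $X$, it means that the past of $X_\alpha$ does not improve the prediction of the drift of $X_\beta$ once the past of a set of components $X_C$ is known. Its relation to causal graphs of stochastic differential equations is studied in \cite{boeken}.

Christgau, Petersen and Hansen \cite{cph} introduced the Local Covariance Measure (LCM) to test this property for counting processes. Their estimator follows double machine learning \cite{dml}, and it is related to the generalised covariance measure \cite{gcm}, which has recently been adapted to discrete time series \cite{shishah}. Liu, Sun and Wang \cite{lsw} carried the LCM over to It\^o processes. Their main theorem \cite[Thm.~3.7]{lsw} concerns an estimator $\hat\gamma$ of the LCM $\gamma$, computed from $N$ trajectories. It states that (i) $\sqrt N\hat\gamma$ converges to a Gaussian martingale under the null hypothesis, and (ii) $\sqrt N\sup_t|\hat\gamma_t-\gamma_t|$ is bounded in probability in general.

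The proof in \cite{lsw}, which follows the scheme of \cite{cph}, is the only one we know. It splits $\sqrt N\hat\gamma$ into six processes. One is handled by the martingale central limit theorem. Three others are first studied at fixed times, and then shown to be stochastically equicontinuous by a chaining inequality for Orlicz norms. For one of these three, a second functional central limit theorem is proved.

In this paper, we use two processes, a martingale and a time integral. The martingale is a Brownian motion run on a clock that converges by the law of large numbers. For the time integral, we keep the sum over the sample \emph{inside} the integral. If $Z_1,\dots,Z_N$ are independent copies of a centred process $Z$, then
\begin{equation*}
\E\sup_{t\le T}\Big|\int_0^t\frac1{\sqrt N}\sum_{j}Z_{j,s}\,ds\Big|
\le\int_0^T\E\Big|\frac1{\sqrt N}\sum_jZ_{j,s}\Big|\,ds
\le\int_0^T(\E Z_s^2)^{1/2}\,ds .
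\end{equation*}
This line replaces the three equicontinuity arguments and the second central limit theorem. The other ingredients are known. The orthogonality that centres the integrand is that of \cite{cph,lsw}, conditioning on the training sample is standard \cite{dml}, and the time change is a classical route to limit theorems for continuous martingales \cite{ry}.

Two points in the original statement need attention. First, it assumes moments of some order $q>2$, whereas its proof of (ii) needs $q\ge4$. The argument above gives (i) for all $q>2$ and (ii) for $q\geq4$, and we obtain (ii) for $2<q<4$ from one additional telescoping sum. Second, the proof in \cite{lsw} treats the fitted residual as $X_\alpha(t)$ minus a prediction, whereas the algorithm there reads $X_\alpha$ at the last grid point before $t$. For the former residual, we prove both parts as stated. For the latter, we prove (i) as stated, but (ii) is false without a further condition. We give a counterexample and a necessary and sufficient condition.

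We fix the model and the estimator in Sec.~\ref{sec.setup}, and state the estimates and the theorem in Sec.~\ref{sec.asym}. Sec.~\ref{sec.test} treats the resulting test and the effect of the grid, and Sec.~\ref{sec.conclusion} concludes. The proofs are in Appx.~\ref{appx.setup}--\ref{appx.test}, and the textbook results they rely on are stated in Appx.~\ref{appx.tech}.

\section{The Local Covariance Measure and its estimator}
\label{sec.setup}

In this section, we recall the framework of \cite{lsw}. Let $(\cA_t)_{0\le t\le T}$ be a filtration satisfying the usual conditions, and let $W$ be a $d$-dimensional $\cA_t$-Wiener process. We consider an adapted process
\begin{equation*}
X_t=X_0+\int_0^t\lambda(s)\,ds+\Sigma W_t ,
\end{equation*}
where $\lambda$ is continuous and adapted, $\Sigma$ is a constant invertible matrix, and
\begin{equation}
\E|X_0|^2<\infty,\qquad \sup_{t\le T}\E|\lambda(t)|^2<\infty .
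\label{eq.reg}
\end{equation}
We write $\Sigma_i$ for the $i$-th row of $\Sigma$. For a process $Z$, a random variable $\xi$ and a path $f$, we put
\begin{equation*}
\|Z\|_r:=\Big(\E\int_0^T|Z_s|^r\,ds\Big)^{1/r},\qquad
\|\xi\|_{L_r}:=(\E|\xi|^r)^{1/r},\qquad
|f|_\infty:=\sup_{t\le T}|f_t| .
\end{equation*}

\subsection{Local independence and the LCM}

Fix $C\subset\{1,\dots,d\}$, $\alpha\notin C$ and $\beta\in C$, and let $\sigma:=|\Sigma_\beta|$. Let $\cF_t$ and $\cG_t$ be the augmented filtrations of $X_C$ and $(X_\alpha,X_C)$. Define
\begin{gather*}
\mu_t:=\E\{\lambda_\beta(t)\mid\cF_t\},\qquad
\bmu_t:=\E\{\lambda_\beta(t)\mid\cG_t\},\qquad
\Pi_t:=\E\{X_\alpha(t)\mid\cF_t\},\\
\Delta:=\bmu-\mu,\qquad G:=X_\alpha-\Pi .
\end{gather*}
Optional and predictable projections agree for almost every $t$, so the choice affects no integral below, and we take the predictable ones. All five processes are bounded in $L_2$ by \eqref{eq.reg}. By the tower property,
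\begin{equation}
\E(G_t\mid\cF_t)=0,\qquad \E(\Delta_t\mid\cF_t)=0\qquad\text{for almost every }t.
\label{eq.orth}
\end{equation}
The innovations of $X_\beta$ in the two filtrations are
\begin{equation*}
M_t:=X_\beta(t)-X_\beta(0)-\int_0^t\mu_s\,ds,\qquad
\bM_t:=X_\beta(t)-X_\beta(0)-\int_0^t\bmu_s\,ds .
\end{equation*}

\begin{definition}[\cite{cph,lsw}]
The hypothesis $\Hn$ of conditional local independence is that $\mu$ is a version of $\bmu$. The LCM is the function $\gamma_t:=\E\int_0^tG_s\,dM_s$.
\end{definition}

We will use the following form of the classical innovation theorem.

\begin{proposition}
\label{prop.innov}
Assume \eqref{eq.reg}. Then $M/\sigma$ is an $\cF_t$-Brownian motion, $\bM/\sigma$ is a $\cG_t$-Brownian motion, and $\gamma_t=\int_0^t\E(G_s\Delta_s)\,ds$.
\end{proposition}

\subsection{Estimation by sample splitting}

Let $\cT$ be the $\sigma$-field of a training sample. Independently of $\cT$, take $N$ independent copies of the model, indexed by $j$. Quantities without this index refer to one more such copy. The estimators $\hat\mu$ and $\hat\Pi$ are functionals of the training sample and the past of $X_C$, that is, they are $(\cT\vee\cF_t)$-predictable. The same functionals are applied to every copy, so the copies are i.i.d.\ given $\cT$.

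Let $\delta$ be the mesh of a uniform grid on $[0,T]$, and let $\underline t:=\delta\lfloor t/\delta\rfloor$. The fitted residual is
\begin{equation*}
\hat G_t:=X_\alpha(\tau(t))-\hat\Pi_t ,
\end{equation*}
where either $\tau(t)=t$ (the \emph{additive residual}) or $\tau(t)=\underline t$ (the \emph{grid residual}). In both cases $\hat\mu$ and $\hat\Pi$ may depend on the grid. The estimator of the LCM is
\begin{equation}
\hat\gamma_t:=\frac1N\sum_{j=1}^N\int_0^t\hat G_{j,s}\,\{dX_{\beta,j}(s)-\hat\mu_{j,s}\,ds\}.
\label{eq.estimator}
\end{equation}
If $\hat G$ and $\hat\mu$ are constant between grid points, its values on the grid are the sums in \cite[Sec.~2.2]{lsw}. To treat both residuals at once, we introduce the deterministic function
\begin{equation*}
b_t:=\int_0^t\E\big[\{X_\alpha(\tau(s))-X_\alpha(s)\}\Delta_s\big]\,ds .
\end{equation*}
Note that $b=0$ for the additive residual, and that $b=0$ for both residuals under $\Hn$.

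\section{Asymptotic analyses}
\label{sec.asym}

In this section, we state three estimates and combine them into the main theorem. All limits are taken as $N\to\infty$ and $\delta\to0$. Substituting $dX_\beta=d\bM+\bmu\,dt$ in \eqref{eq.estimator} gives $\sqrt N\hat\gamma=U+D$, where
\begin{equation*}
U_t:=\frac1{\sqrt N}\sum_j\int_0^t\hat G_{j,s}\,d\bM_{j,s},\qquad
D_t:=\int_0^t\frac1{\sqrt N}\sum_j\hat G_{j,s}(\bmu_{j,s}-\hat\mu_{j,s})\,ds .
\end{equation*}
We work under the following two assumptions.

\begin{assumption}
\label{asm.cons}
For some $p>2$, the quantities $\|\hat\mu-\mu\|_p$, $\|\hat G-G\|_p$ and $\sqrt N\,\|\hat\mu-\mu\|_2\|\hat G-G\|_2$ tend to zero.
\end{assumption}

\begin{assumption}
\label{asm.mom}
With $q$ defined by $1/p+1/q=1/2$, we have $\sup_t\|G_t\|_{L_q}<\infty$ and $\sup_t\|\Delta_t\|_{L_q}<\infty$.
\end{assumption}

The first is \cite[Asm.~3.3]{lsw}. The second is weaker than \cite[Asm.~3.4]{lsw}, which bounds each of $G,\mu,\bmu,\hat G,\hat\mu$ in $L_q$.

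We begin with $U$. Let $U_0$ be the centred continuous Gaussian martingale with variance function
\begin{equation*}
\cV_t:=\sigma^2\int_0^t\E G_s^2\,ds .
\end{equation*}
In other words, $U_0$ has the law of $(B_{\cV_t})_{t\le T}$ for a standard Brownian motion $B$.

\begin{proposition}
\label{prop.U}
Assume \eqref{eq.reg} and Asm.~\ref{asm.cons}. Then $\E|U|_\infty\le2\sigma\|\hat G\|_2$, the quadratic variation satisfies $\E\,|[U]-\cV|_\infty\to0$, and $U\dto U_0$ in $C[0,T]$.
\end{proposition}

We next turn to $D$. For a measurable process $Z$ built from the training sample and one copy of the model, with $\|Z\|_1<\infty$, define
\begin{equation*}
\bar Z_s:=\frac1{\sqrt N}\sum_j\{Z_{j,s}-\E(Z_s\mid\cT)\},\qquad
\rho(Z):=\E\sup_{t\le T}\Big|\int_0^t\bar Z_s\,ds\Big| .
\end{equation*}
Here $\E(\cdot\mid\cT)$ integrates out the copy with the training sample held fixed. The map $\rho$ is a seminorm, and the inequality of the introduction takes the following form.

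\begin{lemma}
\label{lem.key}
We have $\rho(Z)\le\sqrt T\,\|Z\|_2$ and $\rho(Z)\le2\sqrt N\,\|Z\|_1$.
\end{lemma}

Together with \eqref{eq.orth}, this lemma controls every estimation error in $D$.

\begin{proposition}
\label{prop.D}
Assume \eqref{eq.reg} and Asms.~\ref{asm.cons}, \ref{asm.mom}. Then
\begin{equation*}
\E\,|D-\sqrt N(\gamma+b)|_\infty\le\rho(G\Delta)+\varepsilon_N ,
\end{equation*}
where
\begin{equation*}
\varepsilon_N:=\sqrt T\big(\|G\|_q\|\hat\mu-\mu\|_p+\|\Delta\|_q\|\hat G-G\|_p\big)
+\sqrt N\,\|\hat\mu-\mu\|_2\|\hat G-G\|_2\to0 .
\end{equation*}
\end{proposition}

The remaining term $\rho(G\Delta)$ involves no estimator, and it vanishes under $\Hn$.

\begin{proposition}
\label{prop.oracle}
Assume \eqref{eq.reg} and Asm.~\ref{asm.mom}. Then $\sup_N\rho(G\Delta)<\infty$.
\end{proposition}

For $q\ge4$, this is Lem.~\ref{lem.key} again. The corresponding step in \cite[Lem.~B.4]{lsw} uses $\|G\|_p<\infty$, which follows from the assumed $L_q$ bound only when $p\le q$, that is, when $q\ge4$. For $2<q<4$, we use that $\int_0^t\Delta_s\,ds=M_t-\bM_t$ is a difference of two Brownian motions, so that time averages of $\Delta$ have moments of every order.

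Adding up these estimates gives the main theorem.

\begin{theorem}
\label{thm.main}
Assume \eqref{eq.reg} and Asms.~\ref{asm.cons}, \ref{asm.mom}. Then the following hold for both residuals.
\begin{enumerate}[label=(\roman*)]
\item Under $\Hn$, we have $\sqrt N\hat\gamma\dto U_0$ in $C[0,T]$.
\item With or without $\Hn$, we have $\limsup\sqrt N\,\E|\hat\gamma-\gamma-b|_\infty<\infty$. In particular, for the additive residual, and more generally whenever $\sqrt N|b|_\infty=O(1)$, every $\epsilon>0$ admits a $K>0$ with
\begin{equation}
\limsup P\big(\sqrt N\,|\hat\gamma-\gamma|_\infty>K\big)<\epsilon .
\label{eq.rate}
\end{equation}
\end{enumerate}
\end{theorem}

The proof of \cite[Lem.~B.6]{lsw} takes $\hat G_t-G_t$ to be $(\cT\vee\cF_t)$-measurable, which is the case of the additive residual. In that case Thm.~\ref{thm.main} contains \cite[Thm.~3.7]{lsw}, for every $q>2$. Sec.~\ref{sec.grid} shows that the condition on $b$ cannot be removed for the grid residual.

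\section{Consequences for local independence testing}
\label{sec.test}

In this section, we first derive the level and consistency of the test in \cite{lsw}, and then examine the bias $b$.

\subsection{Level and consistency}

Given an estimator $\hat\sigma$ of $\sigma$, the test rejects for large values of
\begin{equation*}
\hat T_N:=\frac{\sqrt N\,|\hat\gamma|_\infty}{\hat\cV_T^{1/2}},\qquad\text{where}\quad
\hat\cV_T:=\frac{\hat\sigma^2}N\sum_j\int_0^T\hat G_{j,s}^2\,ds .
\end{equation*}

\begin{corollary}
\label{coro.test}
In the setting of Thm.~\ref{thm.main}, let $\hat\sigma\pto\sigma$ and $\cV_T>0$. Under $\Hn$, we have $\hat T_N\dto\sup_{0\le u\le1}|B_u|$ for a standard Brownian motion $B$. If $\gamma$ is not identically zero, then $\hat T_N\pto\infty$.
\end{corollary}

This holds for both residuals, with no condition on $b$. The supremum is over $[0,1]$ for every $T$, so the interval $[0,T]$ in \cite[Thm.~4.2]{lsw} should be read as $[0,1]$. The simulations there use $T=1$.

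\subsection{The effect of the time grid}
\label{sec.grid}

\begin{proposition}
\label{prop.grid}
In the setting of Thm.~\ref{thm.main}, consider the grid residual.
\begin{enumerate}[label=(\roman*)]
\item The conclusion \eqref{eq.rate} holds if and only if $\sqrt N|b|_\infty=O(1)$. Moreover,
\begin{equation*}
|b|_\infty=O\Big(\delta+\sqrt\delta\,\sup_s\|\Delta_s-\Delta_{\underline s}\|_{L_2}\Big).
\end{equation*}
\item There is a Gaussian model with $T=1$, and estimators satisfying all assumptions of \cite[Thm.~3.7]{lsw}, for which $\sqrt N|\hat\gamma_1-\gamma_1|\pto\infty$ along a sequence $N\to\infty$, $\delta\to0$.
\end{enumerate}
\end{proposition}

Thus $N\delta=O(1)$ always suffices for \eqref{eq.rate}, and $N\delta^2=O(1)$ suffices when $\Delta$ is $\frac12$-H\"older in $L_2$. The counterexample concerns a grid point, so it does not depend on how $\hat\gamma$ is interpolated.

One may also report the step function $t\mapsto\hat\gamma_{\underline t}$. Under $\Hn$, convergence in $C[0,T]$ implies $\sqrt N\sup_t|\hat\gamma_{\underline t}-\hat\gamma_t|\pto0$, so the limit is unchanged. In general, $\sup_t|\hat\gamma_{\underline t}-\gamma_t|\le|\hat\gamma-\gamma|_\infty+O(\delta)$, because $\gamma$ is Lipschitz.

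\section{Conclusion}
\label{sec.conclusion}

We have derived the limit theorem of Liu, Sun and Wang from a time change and a fixed-time variance bound. The proof dispenses with their moment bounds on the fitted processes, gives the rate in expectation, and isolates the bias caused by sampling the residual on a grid. Since Lem.~\ref{lem.key} uses no property of Brownian motion, it may also shorten the analysis of the LCM for processes with jumps.

\newpage
\begin{center}
{\Large\bf Appendix}
\end{center}
\appendix

\section{Proof of Section~\ref{sec.setup}}
\label{appx.setup}

\begin{proof}[Proof of Prop.~\ref{prop.innov}]
The process $M$ is continuous, and it is $\cF_t$-adapted because $\beta\in C$. For $u\le t$,
\begin{equation*}
M_t-M_u=\int_u^t\{\lambda_\beta(s)-\mu_s\}\,ds+\Sigma_\beta(W_t-W_u),
\end{equation*}
and both terms have mean zero given $\cF_u$. So $M$ is an $\cF_t$-martingale with $[M]_t=[\Sigma_\beta W]_t=\sigma^2t$, and Lem.~\ref{lem.levy} applies. The same argument works for $\bM$ and $\cG_t$. Finally, $dM=d\bM+\Delta\,dt$, and $\int G\,d\bM$ has mean zero since $\|G\|_2<\infty$. This gives the formula for $\gamma$.
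\end{proof}

\section{Proof of Section~\ref{sec.asym}}
\label{appx.asym}

\subsection{Proof of Prop.~\ref{prop.U}}

\begin{proof}
By independence, the $\bM_j/\sigma$ are independent Brownian motions in the augmented filtration generated by $\cT$ and $\cG_{1,t},\dots,\cG_{N,t}$. Hence $U$ is a continuous square-integrable martingale with
\begin{equation*}
[U]_t=\frac{\sigma^2}N\sum_j\int_0^t\hat G_{j,s}^2\,ds ,
\end{equation*}
and Lem.~\ref{lem.doob} gives $\E|U|_\infty\le2\sigma\|\hat G\|_2$. Next,
\begin{equation*}
\sigma^{-2}\,\E\,|[U]-\cV|_\infty\le\|\hat G-G\|_2\|\hat G+G\|_2
+\int_0^T\E\Big|\frac1N\sum_jG_{j,s}^2-\E G_s^2\Big|\,ds .
\end{equation*}
The first term tends to zero by Asm.~\ref{asm.cons}. The integrand of the second tends to zero by the $L_1$ law of large numbers and is at most $2\E G_s^2$, so the integral tends to zero as well.

By Lem.~\ref{lem.dds}, $U_t=B_{[U]_t}$ for a standard Brownian motion $B$, which may depend on $N$ and $\delta$. For $\epsilon>0$ and $0<\eta<1$,
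\begin{equation*}
P\Big(\sup_{t\le T}|U_t-B_{\cV_t}|>\epsilon\Big)\le P\big(|[U]-\cV|_\infty>\eta\big)
+P\Big(\sup_{\substack{u,v\le\cV_T+1\\|u-v|\le\eta}}|B_u-B_v|>\epsilon\Big).
\end{equation*}
The first term on the right tends to zero for each $\eta$. The second does not depend on $N$ or $\delta$, and tends to zero with $\eta$ because Brownian paths are continuous. Since $(B_{\cV_t})$ has the law of $U_0$, we obtain $U\dto U_0$.
\end{proof}

\subsection{Proof of Lem.~\ref{lem.key}}

\begin{proof}
Moving the absolute value inside the integral gives $\rho(Z)\le\|\bar Z\|_1\le2\sqrt N\|Z\|_1$. If $\E Z_s^2<\infty$, then $\E\bar Z_s^2\le\E Z_s^2$, because the summands of $\bar Z_s$ are i.i.d.\ and centred given $\cT$. Therefore $\|\bar Z\|_1\le\sqrt T\|\bar Z\|_2\le\sqrt T\|Z\|_2$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop.D}}

\begin{proof}
Put $g:=\hat G-G$ and $e:=\mu-\hat\mu$. The summands in $D$ are copies of
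\begin{equation*}
\hat G(\bmu-\hat\mu)=(G+g)(\Delta+e)=Z+ge,\qquad Z:=G\Delta+Ge+g\Delta .
\end{equation*}
As $\cT$ is independent of the copy, \eqref{eq.orth} remains true with $\cT\vee\cF_s$ in place of $\cF_s$. Both $e_s$ and
\begin{equation*}
g_s-\{X_\alpha(\tau(s))-X_\alpha(s)\}=\Pi_s-\hat\Pi_s
\end{equation*}
are $(\cT\vee\cF_s)$-measurable. So $G_se_s$ and $(\Pi_s-\hat\Pi_s)\Delta_s$ have mean zero given $\cT$ for almost every $s$, and
\begin{equation*}
\int_0^t\E(Z_s\mid\cT)\,ds=\gamma_t+b_t .
\end{equation*}
It follows from this and Lem.~\ref{lem.key} that
\begin{align*}
\E\,|D-\sqrt N(\gamma+b)|_\infty&\le\rho(Z)+\sqrt N\|ge\|_1\\
&\le\rho(G\Delta)+\sqrt T\,\|Ge+g\Delta\|_2+\sqrt N\|ge\|_1 .
\end{align*}
By H\"older's inequality, the last two terms sum to at most $\varepsilon_N$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop.oracle}}

\begin{proof}[Proof for $q\ge4$]
By Lem.~\ref{lem.key}, $\rho(G\Delta)\le\sqrt T\,\|G\|_4\|\Delta\|_4$.
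\end{proof}

The rest of this subsection is needed only for Thm.~\ref{thm.main}(ii), under the alternative, with $2<q<4$. The telescoping below is the one behind Young's integral \cite{young}, in the dyadic form used in \cite{gip}. Subtracting a conditional expectation from each increment is in the spirit of stochastic sewing \cite{le}. No result of these papers is used.

\begin{proof}[Proof for every $q>2$]
The \emph{cells of level $n$} are the $2^n$ intervals $(u,w]$ of length $h=2^{-n}T$ that partition $(0,T]$. Constants in $\lesssim$ do not depend on $N$, $n$, the cell or the time $s$.

\medskip\noindent\emph{Step 1: step approximation of $\Delta$.}
Let $\Delta^n$ equal, on each cell of level $n$, the time average of $\Delta$ over that cell. Then $\|\Delta^n-\Delta\|_2\to0$ and $\|\Delta^n_s\|_{L_2}\lesssim1$. Also, $h\Delta^n_s$ is an increment of $M-\bM$, hence a difference of two $\mathcal N(0,\sigma^2h)$ variables. Therefore
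\begin{equation}
\|\Delta^n_s\|_{L_{4p}}\lesssim h^{-1/2},\qquad
\|\Delta^n_s\|_{L_p}\le\|\Delta^n_s\|_{L_2}^{1/p}\,\|\Delta^n_s\|_{L_{2p-2}}^{1-1/p}\lesssim h^{-1/2+1/(2p)} .
\label{eq.Delta}
\end{equation}

\noindent\emph{Step 2: step approximation of $G$, up to two easy terms.}
Let $Y_t:=X_\alpha(0)+\int_0^t\lambda_\alpha(s)\,ds$. For a cell $I=(u,w]$ of level $n$ with midpoint $v$, put
\begin{equation*}
\xi_I:=Y_v-Y_u-\E(Y_v-Y_u\mid\cF_v).
\end{equation*}
By \eqref{eq.reg}, $\|\xi_I\|_{L_2}\lesssim h$. Moreover $\|\xi_I\|_{L_q}\lesssim1$, since $\xi_I$ is unchanged when $Y$ is replaced by $Y-\Pi=G-\Sigma_\alpha W$, which is bounded in $L_q$.

Set $H^0\equiv G_0$, and obtain $H^{n+1}$ from $H^n$ by adding $\xi_I$ on the right half of each cell $I$ of level $n$. Then $H^n$ is constant on the cells of level $n$, satisfies $\|H^n_s\|_{L_q}\lesssim n+1$, and converges in $\|\cdot\|_2$ to a process $H$. By induction, $Y_u-H^n_s$ is $\cF_u$-measurable for $s$ in a cell $(u,w]$ of level $n$. So $Y-H$ is a $\|\cdot\|_2$-limit of $\cF_t$-predictable step processes, and we have, almost everywhere,
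\begin{equation*}
G=\Sigma_\alpha W+R+H,\qquad\text{with $R$ an $\cF_t$-predictable process and }\|R\|_2<\infty .
\end{equation*}
Lem.~\ref{lem.key} gives $\rho\{(\Sigma_\alpha W)\Delta\}\le\sqrt T\|\Sigma_\alpha W\|_p\|\Delta\|_q$. Further,
\begin{equation*}
\int_0^tR_s\Delta_s\,ds=\int_0^tR_s\,dM_s-\int_0^tR_s\,d\bM_s
\end{equation*}
is the difference of a centred $\cF_t$-martingale and a centred $\cG_t$-martingale. Applying Lem.~\ref{lem.doob} to the normalized sum of the $N$ copies of each gives $\rho(R\Delta)\le4\sigma\|R\|_2$. It remains to bound $\rho(H\Delta)$.

\medskip\noindent\emph{Step 3: telescoping.}
We have
\begin{equation*}
H^{n+1}\Delta^{n+1}-H^n\Delta^n=(H^{n+1}-H^n)\Delta^{n+1}+H^n(\Delta^{n+1}-\Delta^n).
\end{equation*}
For the first term, \eqref{eq.Delta} and H\"older's inequality with $\frac38+\frac1{4q}+\frac1{4p}=\frac12$ give
\begin{equation*}
\|\xi_I\Delta^{n+1}_s\|_{L_2}\le\|\xi_I\|_{L_2}^{3/4}\,\|\xi_I\|_{L_q}^{1/4}\,\|\Delta^{n+1}_s\|_{L_{4p}}\lesssim h^{1/4},
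\end{equation*}
so $\rho\{(H^{n+1}-H^n)\Delta^{n+1}\}\lesssim h^{1/4}$ by Lem.~\ref{lem.key}.

The second term takes opposite values $\pm\zeta_I$ on the two halves of each cell $I$ of level $n$, and $\|\zeta_I\|_{L_2}\lesssim(n+1)h^{-1/2+1/(2p)}$ by \eqref{eq.Delta} and H\"older's inequality. Its integral over each cell is zero, so only the cell containing $t$ contributes to $\int_0^t$. With $\bar\zeta_I:=N^{-1/2}\sum_j(\zeta_{j,I}-\E\zeta_I)$, we get
\begin{equation*}
\rho\{H^n(\Delta^{n+1}-\Delta^n)\}\le h\,\E\max_I|\bar\zeta_I|
\le h\Big(\sum_I\E\zeta_I^2\Big)^{1/2}\lesssim(n+1)h^{1/(2p)} .
\end{equation*}

Both bounds are summable in $n$, and $\rho(H^0\Delta^0)\le\sqrt T\|H^0\|_q\|\Delta^0\|_p\lesssim1$. Hence $\rho(H^n\Delta^n)\lesssim1$. For fixed $N$, Lem.~\ref{lem.key} gives $\rho(H\Delta-H^n\Delta^n)\le2\sqrt N\|H\Delta-H^n\Delta^n\|_1\to0$ as $n\to\infty$. Thus $\rho(H\Delta)\lesssim1$.
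\end{proof}

\subsection{Proof of Thm.~\ref{thm.main}}

\begin{proof}
Under $\Hn$, we have $\Delta=0$ almost everywhere, so $\gamma=b=0$ and $\rho(G\Delta)=0$. Prop.~\ref{prop.D} gives $\E|D|_\infty\to0$, and Prop.~\ref{prop.U} then gives $\sqrt N\hat\gamma=U+D\dto U_0$. In general, the same two propositions give
\begin{equation*}
\sqrt N\,\E|\hat\gamma-\gamma-b|_\infty\le2\sigma\|\hat G\|_2+\rho(G\Delta)+\varepsilon_N .
\end{equation*}
The right-hand side stays bounded by Asm.~\ref{asm.cons} and Prop.~\ref{prop.oracle}. When $\sqrt N|b|_\infty=O(1)$, Markov's inequality yields \eqref{eq.rate}.
\end{proof}

\section{Proof of Section~\ref{sec.test}}
\label{appx.test}

\subsection{Proof of Coro.~\ref{coro.test}}

\begin{proof}
By Prop.~\ref{prop.U}, $\hat\cV_T=(\hat\sigma/\sigma)^2[U]_T\pto\cV_T$. Under $\Hn$, Thm.~\ref{thm.main}(i) therefore gives $\hat T_N\dto\cV_T^{-1/2}\sup_{u\le\cV_T}|B_u|$, which has the stated law by Brownian scaling. In general, $|b|_\infty=O(\sqrt\delta)$ by \eqref{eq.reg} and the Cauchy--Schwarz inequality. So Thm.~\ref{thm.main}(ii) gives $|\hat\gamma|_\infty\pto|\gamma|_\infty$, and the second claim follows.
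\end{proof}

\subsection{Proof of Prop.~\ref{prop.grid}}

\begin{proof}
(i) The equivalence follows from Thm.~\ref{thm.main}(ii), because $b$ is deterministic. For the bound, write
\begin{equation*}
X_\alpha(s)-X_\alpha(\underline s)=\int_{\underline s}^s\lambda_\alpha(u)\,du+\Sigma_\alpha(W_s-W_{\underline s}).
\end{equation*}
The first term is $O(\delta)$ in $L_2$. The second is $O(\sqrt\delta)$ in $L_2$ and orthogonal to $\Delta_{\underline s}$. The Cauchy--Schwarz inequality gives the claim.

(ii) Let $B$ and $B'$ be independent Brownian motions on $[0,2]$, and put $\theta:=B_2$. Take $T=1$, $d=2$, $C=\{\beta\}$ and
\begin{equation*}
X_\alpha(t):=(1+t)\theta+B'_t,\qquad X_\beta(t):=B_t .
\end{equation*}
Let $\cA_t=\cG_t$, which is generated by $\theta$ and the paths of $B,B'$ up to time $t$. Put $\lambda_\alpha(t):=\theta$ and $\lambda_\beta(t):=(\theta-B_t)/(2-t)$. Given $\theta$, the process $B$ is a Brownian bridge, so $\E(B_t-B_u\mid\cA_u)=(t-u)\lambda_\beta(u)$ for $u\le t$. It follows that $\lambda_\beta$ and $B-\int_0^\cdot\lambda_\beta\,ds$ are $\cA_t$-martingales. By Lem.~\ref{lem.levy}, $W:=(B',B-\int_0^\cdot\lambda_\beta\,ds)$ is a Wiener process. Thus $X$ is a model as in Sec.~\ref{sec.setup}, with $\Sigma$ the identity.

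In this model $\mu=0$, $\Delta=\lambda_\beta$ and $\Pi_t=(1+t)B_t$. Take $\hat\mu:=0$ and $\hat\Pi_t:=\Pi_{\underline t}$, so that $\hat G_t=G_{\underline t}$. All these processes are Gaussian with bounded variance, $\hat\mu=\mu$, and $\|\hat G-G\|_p=O(\sqrt\delta)$ for every $p$. So the assumptions hold however slowly $\delta\to0$. Since $\E\{\theta\lambda_\beta(s)\}=1$ and $B'$ is independent of $\lambda_\beta$,
\begin{equation*}
b_1=\int_0^1(\underline s-s)\,ds=-\frac\delta2 .
\end{equation*}
For $\delta=1/\lceil N^{1/4}\rceil$, we have $\sqrt N|b_1|\to\infty$, while $\sqrt N(\hat\gamma_1-\gamma_1-b_1)$ is bounded in probability by Thm.~\ref{thm.main}(ii).
\end{proof}

\section{Technical lemmas}
\label{appx.tech}

\begin{lemma}[L\'evy; {\cite[Thm.~IV.3.6]{ry}}]
\label{lem.levy}
A continuous $\mathbb R^k$-valued local martingale $S$ with $S_0=0$ and $[S_i,S_l]_t=t\,1_{\{i=l\}}$ is a standard Brownian motion for the underlying filtration.
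\end{lemma}

\begin{lemma}[Doob; {\cite[Thm.~II.1.7]{ry}}]
\label{lem.doob}
A continuous square-integrable martingale $S$ on $[0,T]$ satisfies $\E|S|_\infty^2\le4\,\E S_T^2$.
\end{lemma}

\begin{lemma}[Dambis, Dubins--Schwarz; {\cite[Thms.~V.1.6, V.1.7]{ry}}]
\label{lem.dds}
If $S$ is a continuous real local martingale with $S_0=0$, then on an extension of the probability space there is a standard Brownian motion $B$ such that $S_t=B_{[S]_t}$ for all $t$.
\end{lemma}

\end{document}
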